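# Minimal Curtailment under Nodal Monitoring of Uniformly Parabolic Flows on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nodal monitoring policy keeps the density in a flow network between two extreme solutions by curtailing an injection only when the density at its node reaches one of them. We determine how much the reflecting form of this policy curtails, for uniformly parabolic nonlinear flows with linear compatibility conditions on a finite metric graph. The requested injections fluctuate about their upper extreme value by bounded, centered, identically distributed amounts, drawn independently on time intervals of length $\delta$. The lower extreme injection is sufficiently far away. As $\delta\to0$, the curtailed mass is asymptotic in probability to $\mathcal K\sqrt\delta\log(1/\delta)$, where $\mathcal K$ is the value of a deterministic linear program. No policy that respects the two extreme solutions curtails less, even if it knows the future. If information is delayed by a time of order $\delta^\beta$, the optimal cost is multiplied by $\beta+\sqrt{(1-\beta)(2-\beta)}$, for $0\le\beta<1$. In particular, the best schedule fixed in advance costs asymptotically $\sqrt2$ times as much as monitoring.

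## 1 Introduction

Order preservation is what makes robust control of dissipative network flows tractable. When each injection lies in a known interval, every density lies between the solutions of two extreme scenarios. This was established for steady flows in [2], for lumped-element models in [3], and for parabolic PDE on metric graphs by Misra, Vuffray, Zlotnik and Chertkov [1]. The last paper also shows that ordered solutions can first cross only at a vertex. On this basis it proposes a Nodal Monitoring Policy (NMP), in which an injection may leave its interval and is reset only when the local density reaches an extreme solution.

Previous studies show that the NMP is safe, and present it as less conservative than clipping each injection to its interval [1, 4]. Random loads have been studied in a linearized model, where the pressure variance grows diffusively [5], and it has been noted that monotonicity bounds make no use of probabilities [6]. To our knowledge, the following questions have not been asked. How much does monitoring curtail? Could a central operator do better? How quickly must the monitor react?

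We answer these questions for uniformly parabolic systems whose requested injections fluctuate rapidly about the upper end of their intervals. The fluctuations need not be small. Clipping then curtails a mass of order one, while the NMP curtails a mass of order $\sqrt\delta\log(1/\delta)$, where $\delta$ is the correlation time. We find the exact constant, for the NMP and for the best policy with a power-law delay.

The proof draws on several known ideas. Pathwise minimality of reflection is classical for a single buffer [7]; see [8] for Volterra equations. Our preliminary version of it combines $L^1$ contraction [9] with Lewy–Stampacchia penalization [10]. Boundary white noise is known to produce singular solutions [11], and logarithmic boundary corrections occur in other stochastic PDE [12]. The high points of log-correlated fields are well understood [13, 14]. We use the multiscale second moment method as presented by Kistler [15], with two-slope paths similar to those in [16]. The role of capacity is familiar from homogenization of obstacle problems [17]. The new contributions are the curtailment law, its dependence on the delay, and a linearization estimate at the vertices that holds for fluctuations of any fixed amplitude.

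Section 2 gives the model and the main theorem, and Section 3 proves it. Section 4 evaluates the constant in an example and compares policies. Section 5 concludes.

## 2 Monitored Parabolic PDE Systems on Metric Graphs

Let $\Gamma$ be a finite connected metric graph without self-loops, with vertex set $\mathcal V$. Fix a horizon $T>0$. On each edge $e$, identified with $[0,L_e]$, the density and flow satisfy
$$\partial_t\rho_e+\partial_x\phi_e=0,\qquad \phi_e+f_e(t,\rho_e,\partial_x\rho_e)=0. \tag{1}$$
Node $i$ has an internal density $\rho_i(t)$ and requests an injection $q_i(t)$. The operator subtracts a *correction* $u_i(t)$. Both $q$ and $u$ are bounded and measurable. The vertex conditions are
$$\rho_e(t,i)=\alpha_{e,i}(t)\rho_i(t)\quad(e\ni i),\qquad q_i-u_i+\sum_{e\text{ into }i}\phi_e(t,i)-\sum_{e\text{ out of }i}\phi_e(t,i)=0. \tag{2}$$
The compatibility conditions are linear, as in the control problem of [1]. All solutions start from the same initial state and are understood in the weak sense of Section 3.1.

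**Assumption 1.**

1. *Uniform parabolicity:* each $f_e(t,\rho,p)$ is smooth on $[0,T]\times\mathbb R^2$, with $\Lambda^{-1}\le\partial_pf_e\le\Lambda$ and $|\partial_\rho f_e|\le\Lambda$ for a constant $\Lambda$.
2. *Controls:* the ratios $\alpha_{e,i}$ are smooth and positive.
3. *Envelope:* bounded injections $q^{(2)}\le q^{(1)}$ are given, with uncorrected solutions $\rho^{(2)}$ and $\rho^{(1)}$. The solution $\rho^{(1)}$ is $C^2$ on each $[0,T]\times[0,L_e]$.

A correction is *admissible* if its solution satisfies $\rho^{(2)}\le\rho\le\rho^{(1)}$ on $[0,T]\times\Gamma$. Its cost up to time $t$ is
$$\mathcal J_t(u)=\sum_i\int_0^t|u_i|\,ds,\qquad \mathcal J=\mathcal J_T .$$

The duration of a reset is not specified in [1]. We take the reflecting form of the policy, in which intervention lasts only as long as contact. Thus an *NMP correction* is an admissible $u^*$ such that, for every $i$ and almost every $t$,
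$$u_i^*>0\ \Rightarrow\ \rho_i=\rho_i^{(1)},\qquad u_i^*<0\ \Rightarrow\ \rho_i=\rho_i^{(2)}. \tag{3}$$

**Proposition 1.** *Under Assumption 1, every request $q$ has a unique NMP correction $u^*$. It depends causally on $q$ and satisfies $-(q^{(2)}-q)_+\le u^*\le(q-q^{(1)})_+$. If $u$ is any admissible correction, and $\rho^*,\rho$ are the two solutions, then*
$$\mathcal J_t(u^*)+\|\rho^*(t)-\rho(t)\|_{L^1(\Gamma)}\le\mathcal J_t(u)\qquad(0\le t\le T). \tag{4}$$

We now let the requests be random.

**Assumption 2.** The requests are $q(t)=q^{(1)}(t)+\xi(t)$, where $\xi(t)=\xi^{\lceil t/\delta\rceil}$ and $\xi^1,\xi^2,\dots$ are i.i.d. vectors in $\mathbb R^{\mathcal V}$ whose law does not depend on $\delta$. Their components have mean zero, are bounded in absolute value by $M$, and have variances $\sigma_i^2$, not all zero. Finally, $q_i^{(1)}-q_i^{(2)}\ge3M$ for all $i$.

Linearize (1)–(2) about $\rho^{(1)}$. Let $G_{ij}(t,s)$ be the response of $\rho_i(t)$ to a unit mass injected at node $j$ at time $s<t$. For a vector $\nu$ of nonnegative measures on $[0,T]$, write $|\nu|$ for its total mass and
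$$(G\nu)_i(t)=\sum_j\int_{[0,t)}G_{ij}(t,s)\,d\nu_j(s).$$
With $\partial_pf_e$ evaluated on $\rho^{(1)}$ at $(t,i)$, set
$$\kappa_i(t)=\sum_{e\ni i}\alpha_{e,i}(t)\sqrt{\partial_pf_e},\qquad\theta_i(t)=\frac{\sigma_i}{\sqrt\pi\,\kappa_i(t)},$$
and define
$$\mathcal K=\inf\{|\nu|:\ (G\nu)_i(t)\ge\theta_i(t)\text{ for all }i\in\mathcal V,\ t\in(0,T]\}. \tag{5}$$

A *policy with delay $\Delta$* is a jointly measurable choice of $u(t)$ as a function of $t$ and of the requests at all nodes up to time $t-\Delta$. It is deterministic for $t\le\Delta$, so delay $T$ means a schedule fixed in advance. Fix $p_0\in(0,1)$. Let $\mathcal C_\delta(\Delta)$ be the infimum of all $c$ for which some policy with delay $\Delta$ satisfies
$$\mathbb P\{u\text{ is admissible and }\mathcal J(u)\le c\}\ge p_0 .$$

**Theorem 1.** *Under Assumptions 1 and 2, we have $0<\mathcal K<\infty$, and the following hold as $\delta\to0$.*

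*(a) The NMP correction satisfies*
$$\frac{\mathcal J(u^*)}{\sqrt\delta\log(1/\delta)}\longrightarrow\mathcal K\quad\text{in probability.}$$

*(b) For each $\beta\in[0,1)$,*
$$\frac{\mathcal C_\delta(T\delta^\beta)}{\sqrt\delta\log(1/\delta)}\longrightarrow\gamma(\beta)\,\mathcal K,\qquad\gamma(\beta)=\beta+\sqrt{(1-\beta)(2-\beta)}.$$

Note that $\gamma(0)=\sqrt2$ and $\gamma(1)=1$. The limits do not depend on $p_0$ or on correlations between nodes.

The two endpoints have a heuristic explanation. The uncorrected density at a node is log-correlated in time. The times at which it exceeds the envelope by $\gamma\theta_i\sqrt\delta\log(1/\delta)$ behave like a set of dimension $1-\gamma^2/2$. A fixed schedule must leave enough margin for this set to be empty, which requires $\gamma\ge\sqrt2$. A monitor can suppress an excursion of duration $r$ at a cost proportional to $\sqrt r$. Sets of dimension below $1/2$ therefore cost it almost nothing, and it needs only $\gamma\ge1$.

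## 3 Proof of Main Result

We write
$$N=\log(1/\delta),\qquad\omega=\sqrt\delta\,N,\qquad\ell=\sqrt{\delta N}=o(\omega).$$
Constants $c,C>0$ do not depend on $\delta$. "With high probability" means with probability tending to one.

### 3.1 Deviation from the Envelope

On each edge choose a smooth $\mu(t,x)>0$ that equals $\alpha_{e,i}(t)$ at each endpoint $i$ and has $\int_0^{L_e}\mu\,dx=L_e$. Put $y=\int_0^x\mu$ and $\rho-\rho^{(1)}=\mu\,w(t,y)$. Then $w$ is continuous across the vertices, with nodal values $w_i=\rho_i-\rho_i^{(1)}$, and $L^1$ distances are preserved.

Since $\partial_t(\mu w)=\mu w_t+\partial_x(y_tw)$ and $y_t=0$ at the endpoints, the system becomes
$$w_t=\partial_yA(t,y,w,w_y)+[g],\qquad w(0)=0,\qquad g=q-u-q^{(1)}. \tag{6}$$
Here $[g]$ places a point source $g_i(t)$ at each vertex $i$, and
$$A(t,y,w,p)=f_e(t,\rho^{(1)}+\mu w,\rho^{(1)}_x+\mu_xw+\mu^2p)-f_e(t,\rho^{(1)},\rho^{(1)}_x)-y_tw .$$
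We have $c\le A_p\le C$ and $|A_w|\le C$. The values $a,b$ of $A_p,A_w$ at $w=p=0$ are $C^1$ on each edge, and
$$|A-ap-bw|\le C\min\{w^2+p^2,\ |w|+|p|\}. \tag{7}$$
If $a_{e,i}(t)$ denotes the value of $a$ at the end $i$ of $e$, then $\kappa_i=\sum_{e\ni i}\sqrt{a_{e,i}}$.

A weak solution lies in $L^2(0,T;H^1(\Gamma))$, has its time derivative in the dual space, and satisfies (6) when tested against $H^1(\Gamma)$. Functions in $H^1(\Gamma)$ are continuous at the vertices. After adding a multiple of the identity, the spatial operator is Lipschitz and strongly monotone. Hence a unique weak solution exists [18]. This remains true if each $g_i$ is a bounded, nonincreasing Lipschitz function of $w_i$.

Differences of solutions satisfy linear equations of the form
$$v_t=(\tilde av_y+\tilde bv+F)_y+S+[g],\qquad c\le\tilde a\le C,\quad|\tilde b|\le C, \tag{8}$$
with measurable coefficients. A compact metric graph satisfies volume doubling and the Poincaré inequality. We may therefore use the following consequences of the parabolic Harnack theory in [19, Sections 4 and 5], with constants uniform over this class of coefficients.

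* Equation (8) has a fundamental solution $\tilde G$. For $0<\tau=t-s\le T$,
$$0\le\tilde G(t,x;s,y)\le C\tau^{-1/2}e^{-d(x,y)^2/C\tau},\qquad\tilde G(t,x;s,x)\ge c\tau^{-1/2}. \tag{9}$$
* Consider the homogeneous equation with $\tilde b=0$, or the time-reversed adjoint equation with any $\tilde b$. Both admit constant solutions. A solution bounded by $1$ for a time $R^2$ oscillates by at most $C(r/R)^{\eta_0}$ on parabolic cylinders of radius $r$ at the end of that time, where $\eta_0>0$.

The kernel $G_{ij}$ is the nodal value of the fundamental solution for $(a,b)$. By (9), large atoms at time zero are feasible in (5), and $\int_0^T(G\nu)_i\le C|\nu|$. Hence $0<\mathcal K<\infty$.

By (9), $\|\tilde G(t,x;s,\cdot)\|_2\le C\tau^{-1/4}$. The energy inequality for the adjoint equation on dyadic ranges of $\tau$ then gives
$$\int_{t-R^2}^t\|\tilde G(t,x;s,\cdot)\|_{H^1}\,ds\le C\sqrt R. \tag{10}$$
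Suppose $v$ solves (8) with $g=0$ on $[t-R^2,t]$. Treat $\tilde bv$ as part of $F$, subtract the Duhamel term, and apply (10) and the oscillation bound. With $r=d(x,y)+\sqrt{t-t'}$, and with $t'$ and the suprema in that time interval, we obtain
$$|v(t',y)-v(t,x)|\le C(r/R)^{\eta_0}\sup|v|+C\sqrt R\,\sup\big(|v|+\|F\|_2+\|S\|_2\big). \tag{11}$$
In particular, the kernels $\tilde G$ are equicontinuous on $\{t-s\ge r\}$ for each $r>0$. A subscript $r$ on a kernel will denote multiplication by the cutoff $\min\{1,((t-s)/r-1)_+\}$.

Finally, define
$$X_i(t)=\frac1{\sigma_i\sqrt\delta}\int_0^t\frac{\xi_i(s)}{\sqrt{t-s}}\,ds,$$
with $X_i=0$ if $\sigma_i=0$. This function varies by at most $C$ on an interval of length $\delta$. When $\sigma_i>0$,
$$X_i(n\delta)=\sum_{k=0}^{n-1}c_k\,\xi_i^{n-k}/\sigma_i,\qquad c_k=2(\sqrt{k+1}-\sqrt k).$$
We have $c_k^2=(k+1)^{-1}+O((k+1)^{-2})$ and $\sum c_k^3<\infty$. Taylor expansion shows that the part $Y$ of this sum over $k_1\le k<k_2\le n$ satisfies, for each fixed real $\lambda$,
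$$\log\mathbb Ee^{\lambda Y}=\frac{\lambda^2}2\log\frac{k_2+1}{k_1+1}+O(1). \tag{12}$$

### 3.2 Technical Lemmas

The first lemma extends the comparison theorem of [1] to weak solutions. The next two describe the solution $w^u$ of (6), first for $u=0$ and then for any inexpensive correction. The last locates times at which $X_i$ is large.

**Lemma 1.** *Let $v$ solve (8) with $F=S=0$ and $v(0)=0$. For any measurable $s_i(t)\in[-1,1]$ with $s_iv_i=|v_i|$,*
$$\|v(t)\|_1\le\int_0^t\sum_ig_is_i. \tag{13}$$
*If at almost every time in $[0,t]$ each node has $g_i\le0$ or $v_i\le0$, then $v\le0$ on $[0,t]\times\Gamma$.*

**Lemma 2.** *There is an event $\Omega_\delta$ of high probability on which*
$$\max_{i,t}|w_i^0(t)-\theta_i(t)\sqrt\delta\,X_i(t)|\le C\ell,\qquad\|w^0\|_{L^2(0,T;H^1)}\le C\sqrt\ell .$$

**Lemma 3.** *For every correction $u$ we have $w_i^0-w_i^u=(G^u u)_i$, where $G^u$ is the kernel of an equation of the form (8). For fixed $B$ and $r$, we have $\sup|G^u_r-G_r|\to0$, uniformly over $\Omega_\delta$ and over all $u$ with $\mathcal J(u)\le B\omega$.*

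**Lemma 4.** *Let $\sigma_i>0$, $\beta\in[0,1]$ and $0<\gamma<\gamma(\beta)$, and let $I\subset(0,T]$ be a compact interval. There are random measures $\Pi,\Pi'$ on $I$ with the following properties.*

1. *With high probability, $X_i\ge\gamma N$ on the support of $\Pi$.*
2. *$\Pi(I')\to|I'|$ in probability for each interval $I'\subset I$.*
3. *For some $\varsigma>1/2$, $\ \mathbb E\iint|t-t'|^{-\varsigma}\,d\Pi'(t)\,d\Pi'(t')\le C$.*
4. *If $\beta=1$, then $\Pi=\Pi'$. If $\beta<1$ and $\delta$ is small, then $\mathbb E\int\Phi\,d\Pi=\mathbb E\int\Phi\,d\Pi'$ for every bounded process $\Phi(t)$ determined by the requests up to time $t-T\delta^\beta$.*

**Proof of Lemma 1.** Let $\mathsf T$ be truncation to $[-1,1]$. Take $\varphi(t,y)$ continuous on $\Gamma$, smooth on each edge, and bounded by $1$. Put $V=v+\varepsilon\varphi$ and test (8) with $\mathsf T(V/\varepsilon)$.

On $\{|V|<\varepsilon\}$ the flux is $\tilde aV_y+O(\varepsilon)$. The diffusion term therefore contributes at most $C\varepsilon$ to the right side, by Young's inequality. The term containing $\varphi_t$ is also $O(\varepsilon)$. Letting $\varepsilon\to0$ gives (13) with $s_i=\varphi(t,i)$ on $\{v_i=0\}$. General $s_i$ follow by approximation.

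For the last assertion, take $s_i=-1$ on $\{v_i=0\}$ and add the mass balance. This gives $\int v(t)_+\le\int_0^t\sum_ig_i1_{\{v_i>0\}}$. ∎

**Proof of Lemma 2.** *Step 1: an approximate solution.* Let $\Omega_\delta$ be the event that $|\int_s^t\xi_i|\le C\ell\sqrt{t-s}$ for all $i$ and $0\le s<t\le T$. For large $C$ it has high probability, by Hoeffding's inequality and a union bound over endpoints in $\delta\mathbb Z$. We work on this event.

Let $\mathcal G_\tau(\zeta)=(4\pi\tau)^{-1/2}e^{-\zeta^2/4\tau}$ and
$$Z_i(t,\zeta)=2\int_0^t\mathcal G_{t-s}(\zeta)\,\xi_i(s)\,ds.$$
This solves the heat equation for $\zeta>0$ with boundary inflow $\xi_i$. Since $2\int_0^\infty|\mathcal G_\tau'(\zeta)|\,d\tau=1$, we have $|\partial_\zeta Z_i|\le M$. Integration by parts in time gives $|Z_i(t,1)|\le C\ell$ and
$$|\partial_\zeta Z_i|\le C\ell\int_0^\infty|\partial_\tau\mathcal G'_\tau(\zeta)|\sqrt\tau\,d\tau=C\ell/\zeta .$$
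Consequently
$$|\partial_\zeta Z_i|\le\frac{C\ell}{\ell+\zeta},\qquad|Z_i|\le C\ell(1+|\log\zeta|). \tag{14}$$

Let $d=d(y)$ be the distance to $\mathcal V$. Near the end $i$ of an edge $e$, put
$$z=\kappa_i(t)^{-1}Z_i\big(t,d/\sqrt{a_{e,i}(t)}\big).$$
Multiply by a fixed smooth cutoff that equals $1$ near $i$ and vanishes before the midpoint of $e$. The result, still called $z$, is continuous on $\Gamma$. It has nodal values $\theta_i\sqrt\delta X_i$, and $-\sum_{e\ni i}a_{e,i}\partial_dz=\xi_i$ at vertex $i$.

Differentiating $\kappa_i$, $a_{e,i}$ and the cutoff, and using (14), we get
$$z_t=(az_y+bz+F)_y+S+[\xi],\qquad|F|+|S|\le C\ell(1+|\log d|),$$
where $F=(a_{e,i}-a)z_y-bz$. In particular $\|F\|_2+\|S\|_2\le C\ell$ at every time.

The difference $v=w^0-z$ has no nodal sources. Its equation can be written in two ways:
$$v_t=(\tilde av_y+\tilde bv+\tilde F)_y-S=(av_y+bv+Q-F)_y-S. \tag{15}$$
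Here $\tilde F=A(z,z_y)-az_y-bz-F$ and $Q=A(w^0,w^0_y)-aw^0_y-bw^0$. Put
$$h(y)=\frac{C\ell}{\ell+d}+C\ell(1+|\log d|).$$
Then $\|h\|_2^2\le C\ell$, and (7) gives
$$|z|+|z_y|+|\tilde F|+|S|\le h,\qquad|Q|\le C(h^2+v^2+v_y^2).$$

The energy inequality for the first form of (15) proves the second assertion of the lemma. Extend $v$ and its sources by zero to negative times, and let $m(t)=\sup_{[0,t]\times\Gamma}|v|$. By (10), $m(T)\le C\sqrt\ell$. It remains to improve this to $C\ell$.

*Step 2: a test function.* Fix $(t,x)$ and write $m=m(t)$. Put $r_0=K(m+\ell)$, where $K$ is a large constant chosen below. The constants $C$ will not depend on $K$ once $\delta$ is small.

Let $x$ lie on the edge $e_0$, and let $i$ be its nearer endpoint. On the edges at $i$ use the coordinate $\zeta(y)=\int_i^ya(t,\cdot)^{-1/2}\ge0$. Set $\zeta_0=\zeta(x)$, $\tau=t-s+r_0^2$ and $\varpi=\sqrt{a_{e_0,i}(t)}/\kappa_i(t)$. Define
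$$\Psi(s,y)=\chi(y)\Big[1_{e_0}(y)\,\mathcal G_\tau(\zeta-\zeta_0)+(2\varpi-1_{e_0}(y))\,\mathcal G_\tau(\zeta+\zeta_0)\Big],$$
where $\chi$ is a smooth cutoff equal to $1$ on the first two thirds of each edge at $i$ and to $0$ beyond three quarters.

The function $\Psi$ is nonnegative and continuous. Its outgoing derivatives at $i$, weighted by $a_{e,i}(t)$, sum to zero. Also
$$\int\Psi(t,\cdot)\ge c,\qquad\Psi(t,y)\le Cr_0^{-1}e^{-d(x,y)^2/Cr_0^2}.$$
Apply (11) to the first form of (15) with $R=Kr_0$, and average against $\Psi(t,\cdot)$. This gives
$$|v(t,x)|\le C\Big|\int v(t)\Psi(t)\Big|+CK^{-\eta_0}m+CK\sqrt{\ell(m+\ell)}. \tag{16}$$

Since $|a(s,y)-a(t,y)|\le C\tau$, direct differentiation gives
$$\|\Psi_s+(a\Psi_y)_y-b\Psi_y\|_1\le C\tau^{-1/2},$$
with derivatives taken on each edge. The outgoing derivatives at $i$, now weighted by $a_{e,i}(s)$, have a bounded sum because $|\Psi_y|\le C/\tau$. Moreover $\|\Psi(s)\|_{H^1}\le C\tau^{-3/4}$. Testing the second form of (15) with $\Psi$ therefore yields
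$$\Big|\int v(t)\Psi(t)\Big|\le C\int_0^t\frac{m(s)}{\sqrt{t-s}}\,ds+C\ell+\int_0^t\!\!\int|Q||\Psi_y|. \tag{17}$$

*Step 3: the quadratic term.* Let $r_k=2^kr_0$ and $U_k=\{y:r_k\le r_0+d(x,y)<r_{k+1}\}$. Put $U_k^*=U_{k-1}\cup U_k\cup U_{k+1}$, with $U_{-1}$ empty. Let $J\subset(-\infty,t]$ be an interval of length $r_k^2$. The local energy (Caccioppoli) inequality for the first form of (15) gives
$$\int_J\int_{U_k}|Q|\le Cr_k^2\Big(\frac{m^2}{r_k}+\int_{U_k^*}h^2\Big).$$
From $|\mathcal G_\tau'(\zeta)|\le C|\zeta|(\tau+\zeta^2)^{-3/2}$ we obtain, on $U_k$,
$$|\Psi_y|\le C+C\sum_{D\in\{r_k,\,r_k+\zeta_0\}}D\,(t-s+D^2)^{-3/2}.$$
Cover $[0,t]$ by consecutive intervals $J$, starting from $t$. The last bound shows that $\sum_Jr_k^2\sup_{J\times U_k}|\Psi_y|\le C$. Summing over $k$ gives
$$\int_0^t\!\!\int|Q||\Psi_y|\le C(m^2/r_0+\ell)\le C(m/K+\ell).$$

Insert this and (17) into (16). The resulting bound is nondecreasing in $t$, so
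$$m(t)\le C(K^{-\eta_0}+K^{-1})m(t)+CK\sqrt{\ell(m(t)+\ell)}+C\int_0^t\frac{m(s)}{\sqrt{t-s}}\,ds .$$
Fix $K$ large, and use Young's inequality to absorb the terms containing $m(t)$. The singular Gronwall inequality then gives $m(T)\le C\ell$. ∎

**Proof of Lemma 3.** The difference $v=w^0-w^u$ solves (8) with $F=S=0$ and $g=u$. Its coefficients $\tilde a,\tilde b$ are the averages of $A_p,A_w$ along the segment joining the two solutions. The representation is Duhamel's formula.

Take any sequence with $\delta\to0$, realizations in $\Omega_\delta$, and $\mathcal J(u)\le B\omega$. Lemma 1 gives $\|v(t)\|_1\le B\omega$. Testing with $\mathsf T(v)$ gives $\iint_{\{|v|<1\}}v_y^2\le CB\omega$. Together with Lemma 2, these bounds show that both solutions and their gradients tend to zero in measure. Thus $(\tilde a,\tilde b)\to(a,b)$ boundedly and in measure.

By the energy inequality, solutions of the corresponding homogeneous equations converge in $L^2$, for each starting time and each $L^2$ datum. The kernels are bounded and equicontinuous on $\{t-s\ge r\}$, so they converge uniformly there. ∎

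**Proof of Lemma 4.** For $\beta<1$ put $\lambda_\beta=\sqrt{(2-\beta)/(1-\beta)}>1$. Then
$$\beta+(1-\beta)\lambda_\beta^2=2,\qquad\beta+(1-\beta)\lambda_\beta=\gamma(\beta). \tag{18}$$
Choose $\vartheta<1$ with $\vartheta\gamma(\beta)>\gamma$, and then a large integer $H$. Call a level $l\in\{1,\dots,H-1\}$ *coarse* if $l\le\beta H$, and *fine* otherwise. Put $\gamma_l=\vartheta$ on coarse levels and $\gamma_l=\vartheta\lambda_\beta$ on fine levels. If $\beta=1$, all levels are coarse.

The $\gamma_l$ are nondecreasing. By (18), $H^{-1}\sum_l\gamma_l\to\vartheta\gamma(\beta)$ as $H\to\infty$, and for large $H$
$$\sum_{l\le j}\gamma_l^2<2j\qquad(1\le j<H). \tag{19}$$

Let $Y_{n,l}$ be the part of $X_i(n\delta)$ with $\delta^{(l+1)/H}\le k\delta<\delta^{l/H}$. By (12) and the Gärtner–Ellis theorem,
$$P_l:=\mathbb P\{Y_{n,l}\ge\gamma_lN/H\}=\delta^{\gamma_l^2/(2H)+o(1)}.$$
Let $E_n$ be the intersection of these independent events over all levels, and $E_n'$ their intersection over the coarse levels. At $t\in I$, with $n=\lceil t/\delta\rceil$, give $\Pi$ the density $1_{E_n}/\mathbb P(E_n)$ and $\Pi'$ the density $1_{E_n'}/\mathbb P(E_n')$.

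The terms of $X_i(n\delta)$ with $k\delta\ge\delta^{1/H}$ have $\sum c_k^2\le N/H+C$. By Hoeffding's inequality, with high probability their sum is at least $-CN/\sqrt H$ for all $n$, where $C$ does not depend on $H$. The term $k=0$ is bounded. This proves property 1 for large $H$.

Let $n\le n'$. If $(n'-n)\delta\ge\delta^{1/H}$, then $E_n$ and $E_{n'}$ are independent. Otherwise let $j\le H-1$ be the largest integer with $(n'-n)\delta<\delta^{j/H}$. The levels $l>j$ at $n'$ involve only noise after step $n$. Hence
$$\frac{\mathbb P(E_n\cap E_{n'})}{\mathbb P(E_n)\mathbb P(E_{n'})}\le\prod_{l\le j}P_l^{-1}.$$
By (19),
$$\operatorname{Var}\Pi(I')\le C\sum_{j=1}^{H-1}\delta^{j/H}\prod_{l\le j}P_l^{-1}\to0 .$$
Since $\mathbb E\Pi(I')=|I'|$, property 2 follows.

For the events $E_n'$, the same ratio is at most $\delta^{-j\vartheta^2/(2H)-o(1)}$. The expectation in property 3 is therefore at most
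$$C+C\sum_{j=1}^{H-1}\delta^{(1-\varsigma-\vartheta^2/2)j/H-o(1)}.$$
This is bounded when $1/2<\varsigma<1-\vartheta^2/2$.

Finally, the fine levels use only lags $k\delta=o(\delta^\beta)$. They are independent of the joint collection consisting of the coarse levels and all requests up to $t-T\delta^\beta$. Conditioning on that collection gives property 4. ∎

### 3.3 Proof of the Main Result

**Proof of Proposition 1.** In the variable $w$ the envelope is $w^{(2)}\le w\le0$. Let $H_\varepsilon(x)=\min\{1,(1+x/\varepsilon)_+\}$, and solve (6) with the local feedback
$$u_i^\varepsilon=(q_i-q_i^{(1)})_+H_\varepsilon(w_i)-(q_i^{(2)}-q_i)_+H_\varepsilon(w_i^{(2)}-w_i).$$
The delivered injection $q_i-u_i^\varepsilon$ is at most $q_i^{(1)}$ when $w_i>0$, and at least $q_i^{(2)}$ when $w_i<w_i^{(2)}$. By Lemma 1, $u^\varepsilon$ is admissible.

The corrections are uniformly bounded. By the energy inequality and the Aubin–Lions lemma, along a subsequence the solutions converge in $L^2(0,T;C(\Gamma))$ and $u^\varepsilon$ converges weakly to some $u^*$. The energy inequality for differences upgrades the first convergence to $L^2(0,T;H^1)$, so the limit solves (6). Admissibility, the bounds on $u^*$, and (3) all pass to the limit.

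Now let $u$ be admissible and put $v=w^{u^*}-w^u$. By (3), $v_i\ge0$ where $u_i^*>0$, and $v_i\le0$ where $u_i^*<0$. In (13) we may thus take $s_i=\operatorname{sgn}u_i^*$ wherever $u_i^*\ne0$. Then
$$g_is_i=(u_i-u_i^*)s_i\le|u_i|-|u_i^*|,$$
which proves (4). Applying (4) in both directions gives uniqueness. Uniqueness on each interval $[0,t]$ gives causality. ∎

**Proof of Theorem 1.** *Upper bounds.* Fix $\beta<1$, $\Delta=T\delta^\beta$ and $\gamma>\gamma(\beta)$. At a node with $\sigma_i>0$, split $X_i(n\delta)=X_n'+X_n''$, where $X_n'$ contains the lags $k\delta\ge2\Delta$. For small $\delta$, the value $X'_{\lceil t/\delta\rceil}$ is known at time $t-\Delta$.

For a small fixed $\eta>0$, the following hold with high probability at all such nodes and for all $n,n'\le\lceil T/\delta\rceil$:

* (i) $X_i(n\delta)\le2N$.
* (ii) $|X_n'-X_{n'}'|\le\eta N$ whenever $|n-n'|\delta\le2\Delta$.
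* (iii) If $X_i(n\delta)>\gamma N$, then $X_n'\ge(\beta+2\eta)N$.

Statement (i) follows from (12) and a union bound. In (ii), the squared coefficients of the difference have a bounded sum, so Hoeffding's inequality applies. For (iii), (12) and (18) bound the probability of failure at a given $n$ by
$$\mathbb E\exp\big(X_n'+\lambda_\beta X_n''-\lambda_\beta\gamma N+(\lambda_\beta-1)(\beta+2\eta)N\big)\le C\delta^{\,1+\lambda_\beta(\gamma-\gamma(\beta))-2\eta(\lambda_\beta-1)}.$$
This is $o(\delta)$ for small $\eta$.

Fix $\varepsilon>0$ and $t_0\in(0,T)$. Add small atoms at time zero to a nearly optimal measure in (5). This gives $\nu$ with $|\nu|\le\mathcal K+\varepsilon$ and $G\nu>\theta$. The continuous functions $G_r\nu$ increase to $G\nu$ as $r\downarrow0$. By compactness, $G_r\nu>\theta$ on $[t_0,T]$ for some $r$. Approximating $\nu$ weakly, we find a bounded density $\psi\ge0$ of the same mass with $G_r\psi>\theta$ on $[t_0,T]$.

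For a large constant $K$, independent of $t_0$, use the policy
$$u_i(t)=\gamma\omega\psi_i(t)+\min\Big\{M,\frac{K\omega}{\sqrt t}\Big\}1_{\{t\le t_0\}}+\frac{K\omega}{\sqrt\Delta}\,1_{\{X'_{\lceil t/\delta\rceil}\ge(\beta+\eta)N\}}. \tag{20}$$
The last term is omitted when $\sigma_i=0$. This policy has delay $\Delta$.

By (12) with $\lambda=1$, the last indicator has expectation at most $C\delta^{\beta/2+\eta}$. The last term therefore has expected cost $O(\omega\delta^\eta)$. With high probability,
$$\mathcal J(u)/\omega\le\gamma(\mathcal K+\varepsilon)+2K|\mathcal V|\sqrt{t_0}+o(1). \tag{21}$$

Assume $\Omega_\delta$, (i)–(iii) and (21). Lemma 2 gives $w_i^0\le C\omega$. We check that $w_i^u(t)\le0$ in four cases, using Lemma 3 and the nonnegativity of each term in (20).

* If $t\le(K\omega/M)^2$, then $u\ge M\ge\xi$ on $[0,t]$, and Lemma 1 applies.
* If $(K\omega/M)^2<t\le t_0$, then $u_i\ge K\omega/\sqrt t$ on $[0,t]$. By (9), $(G^uu)_i(t)\ge2cK\omega$, which exceeds $w_i^0(t)$ for large $K$.
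* If $t>t_0$ and $X_i(\lceil t/\delta\rceil\delta)>\gamma N$, then (iii) forces $t>\Delta$. By (ii), the last term of (20) is active throughout $[t-\Delta,t]$. Again $(G^uu)_i(t)\ge2cK\omega$.
* Otherwise $w_i^0(t)\le\gamma\omega\theta_i(t)+C\ell$, whereas $(G^uu)_i(t)\ge\gamma\omega\big((G_r\psi)_i(t)-o(1)\big)$. The latter is larger for small $\delta$, uniformly on $[t_0,T]$.

Lemma 1 now gives $w^u\le0$ on the whole graph. Also $u\le M+o(1)$, so $q-u\ge q^{(2)}$ and the lower envelope is respected. Thus $u$ is admissible.

Letting $t_0,\varepsilon\downarrow0$ and $\gamma\downarrow\gamma(\beta)$ proves the upper bound in (b). Proposition 1 gives $\mathcal J(u^*)\le\mathcal J(u)$ on the same event, so letting $\beta\uparrow1$ proves the upper bound in (a).

*Lower bounds.* Let $\beta\in[0,1]$, $0<\gamma<\gamma(\beta)$ and $0<B<\gamma\mathcal K$. Consider any family of policies with delay $T\delta^\beta$. For $\beta=1$, allow arbitrary dependence on all requests. It suffices to prove that the event
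$$\mathcal S=\{u\text{ is admissible and }\mathcal J(u)\le B\omega\}$$
has probability tending to zero.

Stop each policy when its cost reaches $B\omega$. This preserves the delay and changes nothing on $\mathcal S$. The measure $\nu=\omega^{-1}u_+\,dt$ then always has mass at most $B$.

Fix a node with $\sigma_i>0$ and a compact interval $I\subset(0,T]$, and take $\Pi,\Pi'$ from Lemma 4. Put
$$\Phi_r(t)=\min\Big\{1,\ \sum_j\int_{(t-2r)_+}^t\frac{d\nu_j(s)}{\sqrt{t-s}}\Big\}.$$
On $\mathcal S\cap\Omega_\delta$ we have $w_i^0\le\omega(G^u\nu)_i$. By Lemmas 2 and 3 and (9), every $t$ with $X_i(t)\ge\gamma N$ satisfies
$$\gamma\theta_i(t)\le(G_r\nu)_i(t)+C\Phi_r(t)+o(1). \tag{22}$$
Here $C$ does not depend on $r$. We take $C\ge\gamma\max\theta_i$ to cover the case $\Phi_r=1$.

We next show that $\Phi_r$ is small on average under $\Pi$. For $\varepsilon>0$ consider the closed set
$$W=\Big\{t\in I:\int|t-t'|^{-\varsigma}\,d\Pi'(t')\le1/\varepsilon\Big\}.$$
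Property 3 gives $\mathbb E\,\Pi'(I\setminus W)\le C\varepsilon$. For any real $s$, a nearest point $s'$ of $W$ satisfies $|t-s'|\le2|t-s|$ for all $t\in W$. Hence $\int_W|t-s|^{-\varsigma}\,d\Pi'(t)\le2/\varepsilon$. By Fubini's theorem,
$$\int_W\Phi_r\,d\Pi'\le CBr^{\varsigma-1/2}/\varepsilon.$$
This bound holds pathwise, however $\nu$ depends on the noise. Take $\varepsilon=r^{(\varsigma-1/2)/2}$. Property 4 applies to $\Phi_r$ and gives
$$\mathbb E\int\Phi_r\,d\Pi=\mathbb E\int\Phi_r\,d\Pi'\le Cr^{(\varsigma-1/2)/2}.$$

Now integrate (22) against $\Pi$, using property 1. For fixed $r$, the functions $G_r\nu$ with $|\nu|\le B$ are bounded and equicontinuous. By property 2 we may replace $\Pi$ by Lebesgue measure in their integrals and in that of $\theta_i$. Let $\delta\to0$ and then $r\to0$. Since $G_r\le G$, for every $\varepsilon>0$ we get
$$\mathbb P\Big(\mathcal S\cap\Big\{\int_I(G\nu)_i<\gamma\int_I\theta_i-\varepsilon\Big\}\Big)\to0. \tag{23}$$
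This is trivially true also when $\sigma_i=0$.

The inequality in (23) defines a weakly open set of measures, because $s\mapsto\int_{I\cap(s,T]}G_{ij}(t,s)\,dt$ is continuous. We claim that these sets, as $(i,I,\varepsilon)$ varies, cover the weakly compact set $\{|\nu|\le B\}$.

A measure outside all of them satisfies $\int_I(G\nu)_i\ge\gamma\int_I\theta_i$ for every $i$ and $I$. Fix $t>0$ with $(G\nu)_i(t)<\infty$, and average over $I=[t-h,t]$. By (9), the kernels with $j\ne i$ are bounded, and
$$\frac1h\int_{I\cap(s,t]}G_{ii}(t',s)\,dt'\le\frac C{\sqrt{t-s}}\le C\,G_{ii}(t,s).$$
Dominated convergence as $h\downarrow0$ gives $(G\nu)_i(t)\ge\gamma\theta_i(t)$. Thus $\nu/\gamma$ is feasible in (5), so $|\nu|\ge\gamma\mathcal K>B$. This proves the claim.

A finite subcover and (23) give $\mathbb P(\mathcal S)\to0$, which proves both lower bounds. ∎

## 4 Discussion and Applications

### 4.1 The Constant for a Single Pipe

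Take one edge of length $L$, with $f(t,\rho,p)=Dp$ and unit ratios. Let the noise have variance $\sigma^2$ at one end and vanish at the other. At the noisy end, $\theta=\sigma/\sqrt{\pi D}$.

**Corollary 1.** *In this case*
$$\mathcal K=\frac{\sigma L}{\sqrt{\pi D}}\Big(1-\frac8{\pi^2}\sum_{n\ge1\text{ odd}}n^{-2}e^{-n^2\pi^2DT/(4L^2)}\Big).$$
*As $L\to\infty$ this tends to $2\sigma\sqrt T/\pi$, which does not depend on $D$.*

**Proof.** Let $V$ solve $V_t=DV_{xx}$ with zero initial data, value $\theta$ at the noisy end, and zero flux at the other. Its boundary inflow $\nu^*(t)\ge0$ is feasible in (5).

For any feasible $\nu$, integrate the constraint at the noisy end against $\nu^*(T-t)\,dt$. Symmetry of the heat kernel and the bound $V\le\theta$ give
$$\theta|\nu^*|\le\sum_j\int V(T-s,j)\,d\nu_j(s)\le\theta|\nu|.$$
Hence $\mathcal K=|\nu^*|=\int_0^LV(T,x)\,dx$, and separation of variables gives the formula. On the half-line this integral equals $2\theta\sqrt{DT/\pi}$. ∎

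### 4.2 Comparison of Policies

Under Assumptions 1 and 2, the asymptotic costs are as follows. The first row is the law of large numbers, and the last follows from Proposition 1.

| Policy | Curtailed mass |
|---|---|
| Clip every request to its interval | $T\sum_i\mathbb E(\xi_i^1)_+$ |
| Best schedule fixed in advance | $\sqrt2\,\mathcal K\sqrt\delta\log(1/\delta)$ |
| Best policy with delay $T\delta^\beta$ | $\gamma(\beta)\,\mathcal K\sqrt\delta\log(1/\delta)$ |
| NMP | $\mathcal K\sqrt\delta\log(1/\delta)$ |
| Best policy knowing all future requests | Same as the NMP |

The schedule and the delayed policies need only succeed with probability $p_0$, whereas the NMP always respects the envelope. Fast reaction matters: since $\gamma(1/2)\approx1.366$, a delay of order $\sqrt\delta$ retains less than 12% of the advantage of monitoring over a fixed schedule. Real-time communication between nodes does not matter at leading order, since (20) uses only a precomputed schedule and each node's own past requests.

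The logarithm comes from the spatial continuum. For a single well-mixed tank with an upper envelope, the minimal curtailment is $\max_{t\le T}\int_0^t\xi$ [7]. This has order $\sqrt\delta$ and remains random after rescaling.

### 4.3 Scope of the Assumptions

The quadratic friction law for gas is not uniformly parabolic at zero or unbounded flow. If the upper extreme solution has positive density and nonvanishing flows, that law can be modified outside a compact operating range so as to satisfy Assumption 1. The constant $\mathcal K$ does not depend on the modification. We do not prove the theorem for the unmodified law.

The theorem gives only the leading term, and convergence on a logarithmic scale may be slow. Optimality is relative to the prescribed envelope, with curtailment priced equally at all nodes.

## 5 Conclusions

For uniformly parabolic network flows with linear compatibility conditions, reflecting nodal monitoring curtails no more than any other way of respecting the envelope. Under bounded i.i.d. fluctuations about the upper extreme injection, with the lower one sufficiently distant, its cost is asymptotically $\mathcal K\sqrt\delta\log(1/\delta)$. The network enters only through the linear program (5). The penalty $\beta+\sqrt{(1-\beta)(2-\beta)}$ for delayed information is the same for every graph, dissipation law and noise distribution covered by the assumptions.
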